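\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomized PI Passivity--based Control with an Unknown Input Matrix: Global Regulation and the Optimal Overshoot Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonlinear plants that are passive around an operating point, with a radially unbounded storage function, and whose passive output is an \emph{unknown} constant nonsingular matrix times the measured error. The dynamics and the equilibrium input are also unknown. We construct one randomized adaptive PI controller that, for every such plant and initial state, almost surely keeps all signals bounded and drives the error to zero. The expected stored energy never exceeds its initial value plus a margin proportional to a free design parameter. The probability that the energy ever reaches $\lambda$ times this level is at most $1/\lambda$, whatever the number of inputs and the conditioning of the matrix. With two or more inputs, no controller that regulates the whole class improves this probability for any $\lambda>1$, and no deterministic one guarantees any finite overshoot factor. Measurements are assumed exact, and no uniform bound is given on the control amplitude or on the number of switchings. Port--Hamiltonian and thermal systems serve as examples.
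\end{abstract}

\section{INTRODUCTION}

A PI controller wrapped around a passive output regulates a nonlinear plant globally. It also keeps the transient under control, since the energy of the closed loop cannot grow. Aranovskiy, Ortega and Cisneros \cite{ARO}, building on \cite{JAY}, showed that for a class of systems with separable energy this can be done without knowing the drift or the coefficients of the energy. Their PI passivity--based controller (PI--PBC) does need the input matrix. They also explain why adaptation is difficult: the passive output and the equilibrium input have to be estimated together, and they multiply each other in the analysis \cite[Sec.~V-B]{ARO}.

In this paper we ask what is lost when the input matrix is not known at all. The controller must then try gains that may be wrong, and a wrong gain pumps energy into the plant, possibly into lossless modes that are not measured. The question is how much energy has to be put at risk. We answer it exactly, with a controller that has the following features.
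\begin{itemize}
\item[F1] It depends only on the number of inputs and on two freely chosen constants.
\item[F2] With probability one it switches finitely often, keeps all signals bounded and drives the measured error to zero.
\item[F3] The energy bound of the PI--PBC with known input matrix continues to hold \emph{in expectation}, up to an adjustable margin. The probability of ever exceeding it by a factor $\lambda$ is at most $1/\lambda$.
\end{itemize}
The requirements on the plant are the following.
\begin{itemize}
\item[A1] It is passive around the operating point, with a radially unbounded storage function. The dynamics, the storage function and the equilibrium input are unknown.
\item[A2] The passive output is $\Theta w$, where $w$ is measured exactly and $\Theta$ is an unknown constant nonsingular matrix.
\end{itemize}
For two or more inputs we prove that $1/\lambda$ is the minimax value over this class, for every $\lambda>1$. We also prove that every deterministic controller that regulates the class overshoots by arbitrarily large factors on some of its members. Randomization is therefore necessary for a bound like F3.

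The design turns the exchange of energy with the plant into a fair game. The supplied energy is essentially a linear function of the matrix $\int uw^\top dt$. We keep this matrix close to a martingale, so that the stored energy is dominated by a nonnegative martingale for all $\Theta$ at once. Such a martingale converges, and we use this to show that the search stops. For one input, random changes of sign are enough. For a full matrix it does not help to draw the gain at random, because the plant determines the direction of $w$ after the draw and can bias the game. Correcting the bias by feedback leads to singular gains, with which nothing can be regulated. Our main tool is a convex function, built from the derivatives of the determinant, that lets the gain cross the singular matrices by fair random jumps.

The study of unknown control directions begins with Nussbaum \cite{NUS}; PI versions are given in \cite{OAB,WPS}. An arbitrary nonsingular gain matrix is treated, for linear minimum phase plants, in \cite{BW,MB}. More general universal controllers search through a dense or finite family of gains \cite{MAR,FB,POM}. These works prove convergence, and do not give an overshoot bound that is uniform over the gain matrix. Funnel control \cite{BIR} bounds the transient of the measured error under conditions on the relative degree and the internal dynamics. High--frequency dither gives semiglobal practical stability when a control Lyapunov function is known \cite{SK}. Worst--case transients have been studied for linear plants in discrete time \cite{RAN,HO,CH}, where the cost of learning can be exponential in the dimension even for randomized controllers \cite{CH}. That noise can stabilize is classical \cite{ACW}. We are not aware of an earlier energy bound that is independent of the size and conditioning of a completely unknown input matrix.

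Three ideas are borrowed. Steering a cumulative quantity along the gradient of a potential goes back to Blackwell \cite{BLA}. That a convex function can have kinks along prescribed hypersurfaces is due to Zaj\'{\i}\v{c}ek \cite{ZAJ}. The determinant argument that ends the search is familiar from least squares theory \cite{LW}.

The problem is stated in Section~\ref{s2}, and the tools are prepared in Section~\ref{s3}. Section~\ref{s4} contains the controller and the main result. Section~\ref{s5} proves optimality and lists the limitations. Examples and conclusions follow in Sections~\ref{s6} and~\ref{s7}.

\medskip
\noindent\textbf{Notations} For matrices, $\ip{A}{B}:=\tr(A^\top B)$. Both the Euclidean and the Frobenius norm are written $|\cdot|$, and $\sigma(N)$ is the least singular value of $N$. Probability and expectation are $\Pb$ and $\Ex$. A quadratic form on $\R^{m\times m}$ is identified with its symmetric $m^2\times m^2$ matrix.

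\section{PROBLEM FORMULATION}\label{s2}

\subsection{Universal regulation problem}

The plant is
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u,\qquad w=h(x),
\end{equation}
with $x\in\R^n$, $u,w\in\R^m$ and $f,g,h$ locally Lipschitz. Only $m$ is known, and only the error $w$ is measured.

A \emph{controller} is a causal rule that produces $u$ from $w$. It may depend on a random seed, and is \emph{deterministic} if it does not. The plant and its initial state are not random, so all probabilities refer to the seed.

A controller is a \emph{universal regulator} if, for every plant satisfying Assumption~\ref{a1} below and every initial state, the following holds almost surely. The closed loop has a solution on $[0,\infty)$ with locally bounded input, every solution on a shorter interval $[0,T]$ is a restriction of it, and $w(t)\to0$. Solutions are understood to depend measurably on the seed. We look for a universal regulator with the least overshoot.

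\subsection{Assumptions on the plant}

\begin{assumption}\label{a1}
There exist a radially unbounded $C^1$ function $U\ge0$, a continuous function $Q\ge0$, a vector $u^*$ and a nonsingular $\Theta\in\R^{m\times m}$, all unknown, such that for all $x$ and $u$
\begin{equation}\label{diss}
\dot U\le -Q(x)+(u-u^*)^\top\Theta w .
\end{equation}
\end{assumption}

The next assumption is used only to conclude that the whole state converges.

\begin{assumption}\label{a2}
$U$ vanishes at exactly one point $x^*$. Every bounded solution on $[0,\infty)$ with constant input, along which $w\equiv0$ and $Q\equiv0$, converges to $x^*$.
\end{assumption}

We call $U$ the energy and define
\[
\Xi(t):=\int_0^t uw^\top dt',\qquad
\mathcal E(t):=U(x(t))+\int_0^tQ\,dt' .
\]
Integration of \eqref{diss} gives
\begin{equation}\label{bal}
\mathcal E(t)\le U(x(0))+\ip{\Theta}{\Xi(t)}-u^{*\top}\Theta\int_0^t w\,dt' .
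\end{equation}

\subsection{Discussion}

\begin{itemize}
\item[R1] The plants of \cite{ARO} have $g=\col(0,G_2)$ and a convex energy $H_u(x_u)+\sum d_i\phi_i(x_i)$, where the sum runs over the actuated coordinates. By \cite[Lemma~1]{ARO} they satisfy \eqref{diss} with $w=\col(\phi_i'(x_i)-\phi_i'(x_i^*))$ and $\Theta=G_2^\top\diag\{d_i\}$. Their $U$ is convex, hence radially unbounded when its minimizer is unique. The controller of \cite{ARO} uses $G_2^{-1}$.

\item[R2] Assumption~\ref{a1} is preserved by unknown nonsingular mixing of the inputs or of the errors, and by unknown constant input disturbances. It also covers redundant actuators. If $w$ has fewer than $m$ entries and $\Theta$ has full column rank, append zeros to $w$ and independent columns to $\Theta$.

\item[R3] The plant may be lossless. There is no growth, relative degree or excitation condition.

\item[R4] If $\Theta$ is known, the PI--PBC $u=z-k_P\Theta w$, $\dot z=-k_I\Theta w$, $z(0)=0$, gives
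\begin{equation}\label{bench}
\mathcal E(t)\le U(x(0))+|u^*|^2/(2k_I).
\end{equation}
This is our benchmark.
\end{itemize}

\section{PRELIMINARY LEMMATA}\label{s3}

Let $N\in\R^{m\times m}$ be nonsingular and $q,k_P,k_I>0$. Put $\sigma=\sigma(N)$ and $\mu=\sigma^2/(8q)$. A \emph{trial} consists in applying the adaptive PI
\begin{equation}\label{pi}
\begin{aligned}
u&=-(N+\mu\xi)^{-\top}(k_Pw+k_I\eta),\\
\dot\eta&=w,\qquad \dot\xi=uw^\top,
\end{aligned}
\end{equation}
from $\eta=0$, $\xi=0$, until the first time that $\ip{N}{\xi}=-q$. Here $N+\mu\xi$ acts as an estimate of $\Theta$, and $-k_I\eta$ as an estimate of $\Theta^\top u^*$. This is the usual overparametrization of a product of unknowns. The stopping rule makes it useful for any $N$, right or wrong.

\begin{lemma}\label{l1}
Under Assumption~\ref{a1} the solution exists as long as the trial lasts, and satisfies
\begin{equation}\label{trial}
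|\xi|\le 4q/\sigma,\qquad |\eta|\le\sqrt{2q/k_I}.
\end{equation}
If the trial never ends, then $x$ and $u$ are bounded, $w\in\mathcal L_2$, $w\to0$ and $Q(x)\to0$. If Assumption~\ref{a2} also holds, then $x\to x^*$.
\end{lemma}

\begin{proof}
By \eqref{pi}, $\ip{N+\mu\xi}{\dot\xi}=-(k_Pw+k_I\eta)^\top w$. Integrating from the start of the trial,
\[
\frac\mu2|\xi|^2+\frac{k_I}2|\eta|^2+k_P\!\int|w|^2dt=-\ip{N}{\xi}\le q .
\]
This gives \eqref{trial} and $\mu|\xi|\le\sigma/2$, so the inverse in \eqref{pi} is bounded. By \eqref{diss} and \eqref{trial}, $U$ and $\int Q$ are bounded. Hence so are $x$, $u$ and $\dot x$, and the solution can be continued. In an endless trial $|w|^2$ and $Q(x)$ are integrable and uniformly continuous, so they tend to zero.

For the last claim, suppose that $U(x(t_i))\ge2a>0$ with $t_i\to\infty$. Since $\limsup\dot U\le0$, there are $T_i\to\infty$, $T_i\le t_i/2$, such that $U\ge a$ on $[t_i-T_i,t_i]$. A subsequence of $(x,\xi,\eta)(t_i-T_i+\cdot)$ converges locally uniformly. In the limit $w\equiv0$ and $Q\equiv0$, so $\xi$, $\eta$ and $u$ are constant, while $U\ge a$. This contradicts Assumption~\ref{a2}. Thus $U\to0$ and $x\to x^*$.
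\end{proof}

We now build the potential that selects $N$. Fix a nonsingular $A$ with $|A|=1$, and define
\[
c_k(N):=\frac{d^k}{dr^k}\det(N+rA)\Big|_{r=0},\qquad k=0,\dots,m .
\]
Then $c_0=\det N$ and $c_m=m!\det A$. The polynomial $c_k$ is homogeneous of degree $m-k$, and for $k<m$
\begin{equation}\label{euler}
\ip{\nabla c_k}{A}=c_{k+1},\qquad \ip{\nabla c_k}{N}=(m-k)c_k .
\end{equation}
Let $L\ge1$, depending only on $m$, bound $|\nabla c_k|$ and the operator norm of $\nabla^2c_k$ for all $k$, $|N|\le1$ and $|A|=1$. Put $\tau:=1/(8mL)$. For $E\in\R^{m\times m}$ define
\[
V(E):=\max_{|N|\le1}\Big\{\ip EN-\tfrac12|N|^2-\tau\sum_{k=0}^{m-1}|c_k(N)|\Big\}.
\]
The expression in braces is the minimum over $s\in[-1,1]^m$ of
\[
F(N,s):=\ip EN-\tfrac12|N|^2-\tau\sum_{k=0}^{m-1}s_kc_k(N).
\]
This function is affine in $s$, and on the unit ball its Hessian in $N$ is at most $-\frac78I$. By the minimax theorem it has a saddle point, with value $V(E)$. We fix one and call it $(N(E),s(E))$.

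\begin{lemma}\label{l2}
We have $V\ge0$ and $V(0)=0$. If $V(E)\le1/8$, then $|E|\le5/8$. For all $E$ and $X$,
\begin{equation}\label{smooth}
V(E+X)\le V(E)+\ip{N(E)}{X}+|X|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first two claims hold because $c_k(0)=0$ for $k<m$. This also gives $\tau\sum|c_k(N)|\le|N|/8$. Taking $N=E/(2|E|)$ we get $V(E)\ge|E|/2-3/16$, which proves the third.

Write $(N,s)=(N(E),s(E))$. For $|N'|\le1$ and $\Delta:=N'-N$, strong concavity gives $F(N',s)\le V(E)-\frac7{16}|\Delta|^2$. Hence
\begin{multline}\label{key}
V(E+X)-V(E)\le\max_{|N'|\le1}\Big\{\ip X{N'}-\tfrac7{16}|\Delta|^2\\
-\tau\sum_{k=0}^{m-1}\big(|c_k(N')|-s_kc_k(N')\big)\Big\}.
\end{multline}
Every term of the sum is nonnegative. Dropping the sum and using $|X||\Delta|-\frac14|\Delta|^2\le|X|^2$ gives \eqref{smooth}.
\end{proof}

By \eqref{smooth}, a short trial with $N(E)$ decreases $V$, provided $N(E)$ is not nearly singular. The next lemma handles the remaining case. It gives a fair jump of $E$ whose effect on $V$ is small compared with its variance in the direction $A$.

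For $\beta\in(0,1]$ put $\gamma:=\beta\tau/L$ and
\[
\delta_m:=|\det A|,\qquad \delta_k:=\gamma^2\delta_{k+1}^4\quad(0\le k<m).
\]
Since $\delta_m\le1$, we have $\delta_0\le\dots\le\delta_{m-1}\le1/64$. Since $\gamma\delta_k\ge(\gamma\delta_{k+1})^4$, we also have
\begin{equation}\label{poly}
\delta_0\ge\big(\beta\tau|\det A|/L\big)^{4^m}.
\end{equation}

\begin{lemma}\label{l3}
If $|\det N(E)|<\delta_0$, there are a number $\pi\in[2\delta_0,1/32]$ and a random matrix $Z$, with two possible values, such that $\Ex Z=0$,
\begin{equation}\label{var}
\Ex\ip AZ^2\ge\pi/\beta,
\end{equation}
and both values satisfy $|Z|\le1$ and
\begin{equation}\label{cost}
V(E+Z)\le V(E)+\pi .
\end{equation}
\end{lemma}

\begin{proof}
Write $(N,s)=(N(E),s(E))$. As $|c_0(N)|<\delta_0$ and $|c_m|\ge\delta_m$, there is a least $k<m$ with
\[
|c_k(N)|<\delta_k,\qquad |c_{k+1}(N)|\ge\delta_{k+1}.
\]
Put $\pi:=2\delta_k$ and $\zeta:=\sqrt{\delta_k}/L\le\tau$. Let
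\[
Z:=\alpha\nabla c_k(N),\qquad \alpha:=\pm(\tau+\zeta)-\tau s_k,
\]
where the signs have probabilities $\frac12\big(1\pm\frac{\tau s_k}{\tau+\zeta}\big)$. Then $\Ex\alpha=0$ and $|\alpha|\le3\tau$, so $|Z|\le1$. Moreover $\Ex\alpha^2=(\tau+\zeta)^2-\tau^2s_k^2\ge2\tau\zeta$. By \eqref{euler},
\[
\Ex\ip AZ^2\ge2\tau\zeta\delta_{k+1}^2=2\delta_k/\beta,
\]
which is \eqref{var}.

To prove \eqref{cost}, use \eqref{key} with $X=Z$ and keep only the $k$th term of the sum. Taylor's formula and \eqref{euler} give
\[
\ip Z{N'}\le\alpha c_k(N')+3\tau(m-1)\delta_k+\tfrac3{16}|\Delta|^2 .
\]
Because $|\alpha+\tau s_k|=\tau+\zeta$,
\begin{align*}
(\alpha+\tau s_k)c_k(N')-\tau|c_k(N')|&\le\zeta|c_k(N')|\\
&\le\zeta\delta_k+\zeta L|\Delta| .
\end{align*}
The expression in braces in \eqref{key} is therefore at most
\[
3m\tau\delta_k+\zeta L|\Delta|-\tfrac14|\Delta|^2\le\delta_k+\zeta^2L^2=\pi .\qedhere
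\]
\end{proof}

Finally we recall some standard facts; see \cite{WIL}, in particular Section~12.13 for the last one.

\begin{lemma}\label{l4}
Let $(S_i,\mathcal F_i)_{i\ge0}$ be a nonnegative martingale with constant $S_0>0$. Then $\Pb(\sup_iS_i\ge\lambda S_0)\le1/\lambda$ for $\lambda>0$, and $\Ex S_\nu\le S_0$ for every almost surely finite stopping time $\nu$. The sequence $S_i$ converges almost surely. If its increments are uniformly bounded, then $\sum_i\Ex[(S_{i+1}-S_i)^2\mid\mathcal F_i]<\infty$ almost surely.
\end{lemma}

\section{THE RANDOMIZED PI--PBC}\label{s4}

Choose any $\eps\in(0,1]$ and $k_P>0$. Put $\eps_\ell:=\eps/(\ell(\ell+1))$, so that $\sum_{\ell\ge1}\eps_\ell=\eps$. The controller stores a quadratic form $\Sigma$ on $\R^{m\times m}$, initially $\Sigma(B)=|B|^2$. It works in rounds $\ell=1,2,\dots$ as follows.

\begin{itemize}
\item[S1] Let $B_\ell$ minimize $\Sigma(B)$ subject to $|\det B|=1$, with ties broken by a fixed rule. Set $A=B_\ell/|B_\ell|$ and $\beta=\eps_\ell^2$. These determine $V$, $N(\cdot)$ and $\delta_0$ for the round. Set $E=0$ and $b=0$.

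\item[S2] If $|\det N(E)|<\delta_0$, go to S3. Otherwise run the trial \eqref{pi} with
\[
N=N(E),\quad q=\frac{\eps_\ell\,\sigma(N)^2}{32},\quad k_I=\frac{2q}{\eps_j^2},
\]
where $j$ is the number of this trial, counted from $t=0$. If the trial ends, add $\xi/\eps_\ell$ to $E$ and repeat S2.

\item[S3] Draw $Z$ as in Lemma~\ref{l3}, using fresh randomness. Add $Z$ to $E$ and $\pi$ to $b$. Add to $\Sigma$ the form $B\mapsto\eps_\ell^2\,\Ex\ip BZ^2$, where the expectation is over this draw alone. If $b<1/16$, go to S2. Otherwise start the next round.
\end{itemize}

Only trials take time. The plant is thus always driven by the PI law \eqref{pi}, and the rest of the algorithm selects its parameters.

\begin{proposition}\label{p1}
Let the plant \eqref{plant} satisfy Assumption~\ref{a1}, let $x(0)$ be arbitrary, and put
\begin{equation}\label{S0}
S_0:=U(x(0))+\eps|\Theta|(1+|u^*|).
\end{equation}
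In closed loop with the controller S1--S3 the following hold.
\begin{itemize}
\item[(i)] Almost surely there are finitely many trials and draws, all signals are bounded on $[0,\infty)$, $w\in\mathcal L_2$, $w\to0$ and $Q(x)\to0$. In particular, the controller is a universal regulator.
\item[(ii)] For all $t\ge0$ and $\lambda>1$,
\[
\Ex\,\mathcal E(t)\le S_0,\qquad
\Pb\Big(\sup_{t\ge0}\mathcal E(t)\ge\lambda S_0\Big)\le\frac1\lambda .
\]
\item[(iii)] If Assumption~\ref{a2} holds, $x\to x^*$ almost surely.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: one round.} In a trial we have $|N|\le1$, hence $\delta_0\le|\det N|\le\sigma\le1$. By \eqref{trial}, $X:=\xi/\eps_\ell$ satisfies $|X|\le\sigma/8$ throughout. If the trial ends, then $\ip NX=-\sigma^2/32$, and by \eqref{smooth} the update of $E$ decreases $V$ by at least $\sigma^2/64\ge\delta_0^2/64$. A draw increases $V$ by at most $\pi$. Therefore, during the whole round and at its end,
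\begin{equation}\label{inv}
0\le V(E)\le b<1/8,\qquad |E|\le5/8 .
\end{equation}
It follows that a round has at most $1/\delta_0$ draws and at most $8/\delta_0^2$ completed trials. So each round either is completed or contains an endless trial.

\emph{Step 2: the martingale.} Let $M_i$ be the sum of the matrices $-\eps_\ell Z$ over the first $i$ draws, where $\ell$ is the round of the draw. If there is no $i$th draw, put $M_i=M_{i-1}$.

Let $\mathcal F_i$ be generated by the outcomes of the first $i$ draws. These outcomes determine whether there is another draw, when it occurs and what its distribution is. Hence
\[
S_i:=S_0+\ip\Theta{M_i}
\]
is a martingale with increments bounded by $|\Theta|$.

Consider any moment at which exactly $i$ draws have been made, and let $\ell$ be the current round. By the update rules, $\Xi-M_i$ is the sum of the final values of $\eps_{\ell'}E$ in the rounds $\ell'<\ell$, the current $\eps_\ell E$, and the $\xi$ of the trial in progress, if any. By \eqref{inv} and $|\xi|\le\eps_\ell/8$,
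\[
|\Xi-M_i|\le\eps .
\]
In the $j$th trial $|\eta|\le\eps_j$, so $|\int_0^tw\,dt'|\le\eps$ as well. Now \eqref{bal} gives
\begin{equation}\label{dom}
0\le\mathcal E(t)\le S_i .
\end{equation}
This applies immediately after the $i$th draw, so the martingale is nonnegative.

At every moment, $\Sigma(\Theta)-|\Theta|^2$ is the sum of the conditional variances of the increments of $S_i$ so far. By Lemma~\ref{l4},
\[
K:=|\det\Theta|^{-2/m}\sup\Sigma(\Theta)<\infty\quad\text{almost surely},
\]
where the supremum is over the whole run.

\emph{Step 3: the search stops.} Fix a run with $K<\infty$, and suppose that all rounds are completed. Let $\Sigma_\ell$ be the form at the start of round $\ell$. The matrix $|\det\Theta|^{-1/m}\Theta$ is admissible in S1, so
\begin{equation}\label{Bl}
1\le|B_\ell|^2\le\Sigma_\ell(B_\ell)\le K .
\end{equation}
At the end of a round $b\ge1/16$. By \eqref{var} and $\beta=\eps_\ell^2$,
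\[
\Sigma_{\ell+1}(B_\ell)-\Sigma_\ell(B_\ell)\ge|B_\ell|^2\,b\ge1/16 .
\]
All eigenvalues of $\Sigma_\ell^{-1/2}\Sigma_{\ell+1}\Sigma_\ell^{-1/2}$ are at least one, and by the last two displays the largest is at least $1+1/(16K)$. Thus
\begin{equation}\label{expo}
\det\Sigma_{\ell+1}\ge\big(1+1/(16K)\big)^{\ell}.
\end{equation}

On the other hand, \eqref{Bl} gives $|\det A|\ge K^{-m/2}$. By \eqref{poly}, the number of draws in round $\ell$ is at most
\[
\big(LK^{m/2}/(\tau\eps_\ell^2)\big)^{4^m},
\]
which is a polynomial in $\ell$. Each draw adds at most one to $\tr\Sigma$. Hence $\det\Sigma_\ell\le(\tr\Sigma_\ell)^{m^2}$ grows at most polynomially, which contradicts \eqref{expo}.

Almost surely, then, an endless trial begins after finitely many steps. Lemma~\ref{l1} gives (i) and (iii).

\emph{Step 4: the bounds.} The number $\nu$ of draws made in $[0,t]$ is almost surely finite. It is a stopping time, because the first $i$ outcomes determine whether another draw occurs by time $t$. By \eqref{dom}, $\mathcal E(t)\le S_\nu$ and $\sup_t\mathcal E(t)\le\sup_iS_i$. Lemma~\ref{l4} gives (ii).
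\end{proof}

The first bound in (ii) is the benchmark \eqref{bench} in expectation, with $\eps$ in the role of $1/k_I$. Integrating the second gives $\Ex\sup_t\sqrt{U}\le2\sqrt{S_0}$. When $U$ is quadratic, the mean peak distance from $x^*$ in the energy norm is thus at most twice the initial distance, up to the margin in \eqref{S0}.

\section{ADDITIONAL REMARKS ON THE PI--PBC}\label{s5}

\subsection{Optimality and the need for randomization}

The next result applies to all universal regulators, with or without PI structure.

\begin{proposition}\label{p2}
Let $m\ge2$, $\eps\in(0,1]$, $U_0>0$, $\lambda>1$ and $0\le p<1/\lambda$. For every universal regulator there is a smooth plant satisfying Assumption~\ref{a1} with $U=\frac12|x|^2$, $Q=0$, $u^*=0$ and $|\Theta|\le1$, and an initial state with $U(x(0))=U_0$, such that
\[
\Pb\Big(\sup_{t\ge0}U(x(t))\ge\lambda S_0\Big)>p,
\]
where $S_0$ is given by \eqref{S0}. In particular, for a deterministic universal regulator $\sup_tU\ge\lambda S_0$ on some such plant.
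\end{proposition}

\begin{proof}
For a positive integer $n_0$ put
\[
n_1:=\lceil\lambda(n_0+5)\rceil-n_0,\qquad d:=U_0/(n_0+4).
\]
A simple symmetric random walk from zero reaches $n_1$ before $-n_0$ with probability $n_0/(n_0+n_1)$, which tends to $1/\lambda$. Fix $n_0$ with $d\le1$, an integer $\nu$ and $\kappa>0$, such that the walk does so within $\nu$ steps with probability greater than $p+\nu\kappa$. We shall force the energy to follow this walk with step $d$.

\emph{Step 1: generators.} Call a \emph{generator} a smooth input--affine system with state $z$, input $u$, output $w$ depending on $z$ only, and a prescribed initial state, such that $z$ and $\Xi$ stay in a fixed compact set for all inputs.

Given a generator and a nonsingular $\Theta$, add the equation $\dot{\mathcal U}=u^\top\Theta w$ with $\mathcal U(0)=U_0$. Then $\mathcal U=U_0+\ip\Theta\Xi$ is bounded. The map
\[
(\mathcal U,z)\mapsto x=\sqrt{2\mathcal U}\,\frac{\col(1,z)}{|\col(1,z)|}
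\]
is a diffeomorphism from $\{\mathcal U>0\}$ onto an open half--space. Take a smooth function with compact support in $\{\mathcal U>0\}$ that equals one near all reachable points with $\mathcal U\ge d$. Multiply the vector fields and the output by it, and extend them by zero.

The result is a smooth plant with $U=\frac12|x|^2$ and $\dot U=u^\top\Theta w$. It responds exactly like the generator, with $U=\mathcal U$, as long as $\mathcal U\ge d$. If $\Theta$ is a small multiple of the identity, this holds for all time. Hence, with any generator, the regulator almost surely gives a unique global solution, and $w\to0$.

\emph{Step 2: stages.} Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(r)=0$ exactly for $r\le0$ and $\vartheta(r)=1$ for $r\ge1$. Our generators consist of stages $j=1,2,\dots$. Stage $j$ has states $y_j\in\R^m$ and $\rho_j\in\R$, both initially zero. Its parameters are $a_j\in\R^m$, a unit vector $v_j$, and numbers $r_j>2\nu$, $R_j>1$, $\Lambda_j\ge0$. With $\chi_j:=|a_j^\top y_j|-r_j$ and $\rho_0:=4$, let
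\begin{align*}
\dot y_j&=\omega_ju,\qquad w=\textstyle\sum_j\omega_jv_j,\\
\dot\rho_j&=\Lambda_j(4-\rho_j)\big[\vartheta(\chi_j)+\vartheta(\rho_j)\big],\\
\omega_j&=\vartheta(\rho_{j-1}-2)\,\vartheta(2-\rho_j)\,\vartheta(R_j-|y_j|)\\
&\qquad\times\big[1-\vartheta(\rho_j)\vartheta(|\chi_j|-1)\big].
\end{align*}
These functions are smooth, because the kinks of the absolute values lie where $\vartheta$ is locally constant. We have $|y_j|\le R_j$, $0\le\rho_j\le4$ and $\Xi=\sum y_jv_j^\top$, so this is a generator.

Let $T_j$ be the time at which $\rho_j=2$, with $T_0:=0$. Then $y_j$ moves only during $[T_{j-1},T_j]$, and later stages do not affect the closed loop before $T_j$.

Say that stage $j$ \emph{succeeds} if $\rho_j$ reaches one at some time $t'$, with $\chi_j\le1$ on $[0,t']$ and $|\chi_j(t')|\le1$. In that case $\rho_j\to4$. After $t'$ the factor $\omega_j$ vanishes wherever $|\chi_j|\ge2$. Hence, for a fixed sign $e_j$,
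\begin{equation}\label{lock}
|e_ja_j^\top y_j(t)-r_j|\le2\qquad(t\ge t').
\end{equation}
If the stage does not succeed, put $e_j:=1$.

\emph{Step 3: choice of the parameters.} For each $\varsigma\in\{\pm1\}^\nu$ we construct a generator with $\nu$ stages, in which the parameters of stage $j$ depend only on $\varsigma_1,\dots,\varsigma_{j-1}$. Starting from $\theta_0=a_0=0$ and $\Theta_0=0$, we also define
\[
\theta_j:=\theta_{j-1}+\varsigma_j(d/r_j)v_j,\qquad\Theta_j:=a_j\theta_j^\top .
\]
Suppose that the first $j-1$ stages are fixed, and let $\Omega$ be the event that they all succeed. Choose $v_j\perp\theta_{j-1}$, which is possible since $m\ge2$.

First append stage $j$ with $\Lambda_j=0$ and an integer $R_j$. Then $\rho_j\equiv0$, and $a_j,r_j$ play no role. Almost surely on $\Omega$, $|y_j|$ exceeds $R_j-1$ at some time, since otherwise $|w|=1$ eventually. The solutions for $R_j$ and for any larger radius agree until $|y_j|$ first exceeds $R_j-1$. As $R_j\to\infty$ they therefore define one continuous unbounded path $\bar y$, on a finite or infinite time interval.

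The vectors $a$ for which $a^\top\bar y$ is bounded form a proper subspace. By Fubini's theorem, for Lebesgue almost every $a$ the function $a^\top\bar y$ is unbounded almost surely on $\Omega$. Choose such an $a_j$ close to $a_{j-1}$, and then $r_j$ large, so that for both values of $\varsigma_j$
\begin{equation}\label{small}
|\Theta_j-\Theta_{j-1}|\Big(1+\sum_{l<j}R_l\Big)\le\frac d{\nu+1}.
\end{equation}

Along $\bar y$ let $t_0:=\inf\{t:\chi_j>0\}$, and take $t_1>t_0$ with $|\chi_j|\le1$ on $[t_0,t_1]$. The integral of $\vartheta(\chi_j)$ over this interval is positive. Suppose that $R_j-1\ge|\bar y|$ on $[0,t_1]$. Up to $t_1$, and while $\rho_j\le1$, the value of $\Lambda_j$ does not affect $w$. By uniqueness $y_j=\bar y$ there, and $\dot\rho_j\ge3\Lambda_j\vartheta(\chi_j)$. So, almost surely on $\Omega$, the stage succeeds for all sufficiently large integers $R_j=\Lambda_j$. Fix a value for which the probability that $\Omega$ occurs and stage $j$ fails is at most $\kappa$.

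After the last stage choose a nonsingular $\Theta:=\Theta_{\nu+1}$ that satisfies \eqref{small} with $j=\nu+1$. Summing \eqref{small} gives $|\Theta|\le d$ and $|\sum_j\ip{\Theta-\Theta_j}{y_jv_j^\top}|\le d$. Since $\theta_j^\top v_j=\varsigma_jd/r_j$,
\begin{equation}\label{approx}
\Big|\ip\Theta\Xi-d\sum_{j=1}^\nu\varsigma_j\frac{a_j^\top y_j}{r_j}\Big|\le d .
\end{equation}

\emph{Step 4: the walk.} Let $\varsigma$ be uniformly distributed and independent of the seed. The sign $e_j$ depends only on the seed and on $\varsigma_1,\dots,\varsigma_{j-1}$. Hence $W_j:=\sum_{l\le j}\varsigma_le_l$ is a simple symmetric random walk. With probability greater than $p$, all stages succeed and the walk reaches $n_1$ before $-n_0$.

On this event, \eqref{lock}, \eqref{approx} and $r_l>2\nu$ give $|\ip\Theta\Xi-dW_j|\le3d$ between $T_j$ and $T_{j+1}$, where $T_{\nu+1}:=\infty$. On that interval
\[
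\mathcal U\ge(n_0+1+W_j)\,d .
\]
So the plant of Step~1 follows the generator until the walk reaches $n_1$. At that time
\[
U\ge\lambda(n_0+5)d\ge\lambda(U_0+\eps|\Theta|)=\lambda S_0 .
\]
The probability exceeds $p$ on average over $\varsigma$, hence for at least one fixed $\varsigma$. For a deterministic regulator a positive probability equals one.
\end{proof}

Together, Propositions~\ref{p1} and~\ref{p2} show that for all $m\ge2$, $\eps\in(0,1]$ and $\lambda>1$,
\[
\min_{\text{regulators}}\ \sup_{\text{plants},\,x(0)}\Pb\Big(\sup_{t\ge0}U\ge\lambda S_0\Big)=\frac1\lambda,
\]
where the regulators are universal and the plants satisfy Assumption~\ref{a1}. For deterministic regulators the supremum equals one.

\subsection{What a deterministic search achieves}

The last statement is not vacuous. Combined with Lemma~\ref{l1}, the dense search of \cite{MAR} gives a deterministic universal regulator.

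Let $(N_j)$ be a dense sequence of nonsingular matrices. Run the $j$th trial, starting at time $t_j$, with $N_j$, $q_j=j(1+|\Xi(t_j)|)$ and $k_I=2q_j/\eps_j^2$. For infinitely many $j$ we have $|N_j-\Theta|\le\sigma(N_j)/8$. If such a trial ends, \eqref{trial} gives $\ip\Theta\xi\le-q_j/2$. Then \eqref{bal} yields
\[
0\le S_0+|\Theta||\Xi(t_j)|-q_j/2,
\]
which is false for large $j$. So some trial is endless and $w\to0$. Randomization is needed only to bound the overshoot.

\subsection{Limitations}

Proposition~\ref{p1} shows what feedback can attain, and its controller is not meant for direct implementation. The number of switchings, the gains and the input are almost surely bounded, but may be extremely large. Step S1 is a nonconvex minimization. The proof uses exact measurements and a constant $\Theta$. For the plants of \cite{ARO} the functions $\phi_i$ are still needed to form $w$.

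The plants in Proposition~\ref{p2} have state--dependent $g$, high order and a nearly singular $\Theta$, and they do not satisfy Assumption~\ref{a2}. We make no optimality claim for smaller classes, such as those with constant $g$ or a known bound on the condition number of $\Theta$.

\section{EXAMPLES}\label{s6}

In both examples $G=\col(0,G_2)$, where $G_2\in\R^{m\times m}$ is nonsingular and unknown. The subscript $a$ denotes the last $m$ coordinates. The target is assumed to be an equilibrium for some constant input $u^*$.

\subsection{Port--Hamiltonian systems}

Consider
\[
\dot x=(\mathcal J-\mathcal R)\nabla H(x)+Gu,
\]
with constant $\mathcal J=-\mathcal J^\top$ and $\mathcal R=\mathcal R^\top\ge0$. Let $H=H_u(x_u)+\frac12x_a^\top Px_a$, where $H_u$ is $C^2$ and strictly convex and $P=P^\top>0$. None of these is known, and $P$ need not be diagonal. Following \cite{JAY}, take
\[
U=H(x)-H(x^*)-(x-x^*)^\top\nabla H(x^*).
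\]
This function is convex with the unique minimizer $x^*$, hence radially unbounded. With $\tilde e:=\nabla H(x)-\nabla H(x^*)$,
\[
\dot U=-\tilde e^\top\mathcal R\tilde e+(u-u^*)^\top G_2^\top P(x_a-x_a^*).
\]
Proposition~\ref{p1} applies with $w=x_a-x_a^*$ and $\Theta=G_2^\top P$. The controller needs only the set point $x_a^*$. If $\mathcal R>0$, Assumption~\ref{a2} holds and $x\to x^*$ almost surely.

\subsection{Temperature regulation with uncalibrated heaters}

The thermal model of \cite{ARO} is
\[
\dot T=A_1\Psi(T)+A_2T+b_0+Gu,
\]
where $b_0$ is constant and $\Psi(T)=\col(\psi(T_i))$. We take $\psi(r)=r^3|r|$, which is the radiation law $r^4$ for $r\ge0$; positivity of $T$ and $u$ is not enforced. Assume that $A_2$ is diagonal with nonpositive entries, and that $PA_1+A_1^\top P=-2\Gamma<0$ for some $P=\diag\{p_i\}>0$. Put $\tilde\Psi:=\Psi(T)-\Psi(T^*)$ and
\[
U=\sum_ip_i\int_{T_i^*}^{T_i}\big(\psi(r)-\psi(T_i^*)\big)\,dr .
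\]
Since $\tilde\Psi^\top PA_2(T-T^*)\le0$, Assumptions~\ref{a1} and~\ref{a2} hold with $w=\tilde\Psi_a$, $Q=\tilde\Psi^\top\Gamma\tilde\Psi$ and $\Theta=G_2^\top D$, where $D$ is the last $m\times m$ diagonal block of $P$. Hence $T\to T^*$ almost surely, and
\[
\Ex\int_0^\infty\tilde\Psi^\top\Gamma\tilde\Psi\,dt\le S_0 .
\]
It is not necessary to know which heater acts on which measured point, or how strongly.

\section{CONCLUDING REMARKS}\label{s7}

For plants satisfying Assumption~\ref{a1}, an adaptive PI can regulate globally without any information on the matrix that relates the measured error to the passive output. With randomization it retains, in expectation, the energy bound of the PI--PBC. For two or more inputs its overshoot probability is the least possible over this class, and no deterministic universal regulator has a uniform overshoot factor. Two questions remain open: whether the same bound can be reached with a moderate number of switchings, and what survives under measurement noise and input constraints.

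\end{document}
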